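\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Optimal Reputation for Staking Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the static model of Gersbach, Mamageishvili and Schneider, staking pools cannot improve blockchain security. We show that they can once track records are used, and we determine by how much. In our model, blocks generate noisy signals whose distribution under honest behavior is known, honest pool owners leave at rate $\eta$, and malicious owners hold a constant stake, act strategically and obtain new identities for free. First, we prove a bound, valid for all mechanisms, on the share of blocks that an attack with given statistics retains. Second, when pools are numerous, one rule meets this bound against all attacks, up to a factor that tends to one for faint attacks and low turnover: dismiss all pools whose record is more common than it would be if everyone were honest. Third, if corruption is statistically visible, the optimal long-run fraction of corrupted blocks is of order $\sqrt\eta$, and we find the exact constant. With sufficiently many pools and low turnover, it can be approached while, in each round, malicious agents are exponentially unlikely to control noticeably more than their static share. Rules that judge each pool in isolation cannot do both.
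\end{abstract}

\section{Introduction}

A proof-of-stake blockchain admits staking pools in the hope that stake will flow to honest validators. Gersbach, Mamageishvili and Schneider~\cite{GMS} examine this hope in a one-shot game and reach a negative conclusion. If a measure $P$ of honest agents and a measure $M$ of malicious agents run pools, the next block is corrupted with probability
\[
m=\frac{M}{P+M},
\]
and no division of rewards makes this number smaller than it is without pools. If owners compete for delegators, malicious owners obtain all the stake. The authors ask whether leverage constraints would help, and they propose to study dynamic versions of the game in which reputation matters.

It is not clear that reputation helps against such opponents. Censorship or the exploitation of transaction order leaves only statistical traces. A malicious owner can misbehave rarely enough to hide in the noise, and can replace a damaged identity at no cost. Reputation may even be dangerous. Honest owners eventually retire, whereas a malicious owner can behave well and wait, so a system that favors long records may hand the consensus protocol to the attacker.

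We study the repeated game in which all these strategies are available. In each round, the designer lets $k$ pools receive delegated stake and write one block each. An honest block produces a public signal with a known distribution $\pi$. An honest owner leaves after a round with probability $\eta$. The designer may use the public history in any way, and the malicious stake stays constant. We obtain four results.

First, we bound what any mechanism can achieve. Suppose that malicious pools stay open and always generate signals with distribution $q$. Then their share $w$ of the blocks satisfies
\begin{equation}\label{eq:law}
\frac{w}{1-w}\ \ge\ \frac MP\cdot\frac{\eta}{\eta'+D(q)},
\end{equation}
where $D(q)$ is the Kullback--Leibler divergence of $q$ from $\pi$ and $\eta'=-\ln(1-\eta)\approx\eta$.

Second, a single mechanism nearly meets this bound for all attacks at once. The \emph{quota rule} compares pools that started in the same round. If more of them show some record than would be expected if all were honest, every pool with that record loses its delegations. The rule uses neither $M$, nor $P$, nor any description of possible attacks. As the number of pools grows, it enforces the reverse of~\eqref{eq:law} in the long run against every adaptive strategy, with $q$ the average distribution of malicious signals. The loss is a factor $1+\eta'+\max_y\ln(q(y)/\pi(y))$. This factor is close to one when $\eta$ is small and $q$ is close to $\pi$, which is where the most harmful attacks lie.

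Third, we determine maximal security. Let $\chi$ be the signal-to-noise ratio of the least visible way to corrupt blocks. If $\chi>0$, the smallest long-run fraction of corrupted blocks that a mechanism can guarantee is
\begin{equation}\label{eq:sqrt}
\frac{M}{\chi\sqrt{2P(P+M)}}\,\sqrt\eta+O(\eta)
\end{equation}
for every $k\ge1$. Without pools the fraction is $m$. Pools help because they give a few owners enough blocks for their conduct to be measured. The result holds even if most owners are malicious.

Fourth, this gain need not endanger consensus. If $k$ exceeds a threshold independent of $\eta$, and $\eta$ is small, a version of the quota rule comes within a factor $1+\eps$ of~\eqref{eq:sqrt}. In any given round, it also keeps the malicious share of the validating stake below $m+\eps$, except with probability exponentially small in $k$. Our threshold for $k$ is very large. Comparisons between pools are essential for this result: a rule that looks only at each pool's own record, and keeps the malicious share below $m+\eps$, loses a factor of order at least $1/\sqrt\eps$.

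Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} presents the model. Sections~\ref{sec:lower} to~\ref{sec:safe} prove the four results in turn. Section~\ref{sec:entry} shows that the mechanisms can be implemented by caps on delegation, even under return competition. Section~\ref{sec:concl} concludes.

\section{Related Literature}\label{sec:lit}

\textit{Staking Pools:} The population, the entry game and the two notions of security are taken from~\cite{GMS}. Br\"unjes et al.~\cite{BKKS} design rewards under which rational agents form a prescribed number of pools of equal size. We ask who should run these pools when some candidates are malicious. Chen et al.~\cite{Chen} identify anomalous Solana validators by comparison with statistical baselines. They report that some validators associated with sandwich attackers charged no commission and received substantial delegated stake.

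\textit{Reputation in Open Systems:} Leonardos et al.~\cite{LRP} weight validators by their voting history. Qazi~\cite{Qazi} and Shang et al.~\cite{Shang} combine reputation and slashing to deter profit-seeking operators, whereas our malicious agents ignore money. Friedman and Resnick~\cite{FR} show that free identities impose a cost on newcomers. Resnick and Sami~\cite{RS} bound the influence of an attacker with many identities, and~\cite{Liquid} studies probation and the cost of re-entry. We are not aware of an earlier characterization of the optimal long-run loss under noisy monitoring, turnover and adversarial behavior.

\textit{Search and Replacement:} Discarding a candidate who looks worse than a new one is a known principle when each type generates signals from a fixed distribution~\cite{BS,Lai}. Turnover is studied in the mortal bandit model~\cite{Mortal}. In our setting the adversary chooses the distribution, so the designer has no likelihood ratio to work with. The quota rule replaces it by a head count. Our second mechanism, the credit rule, is a randomized relative of the cumulative sum procedures in~\cite{Page,Lai}.

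\textit{Strategic Manipulation of Signals:} Equilibria in which an agent manipulates what an observer learns are analyzed in~\cite{AS,EGMSW}. In~\cite{ER}, a principal rejects signals that look too good, as the quota rule may also do. Entropy bounds on reputation appear in Gossner~\cite{Gossner} and, with replacement of types, in~\cite{EGW}. The square-root scale of hidden activity is familiar from covert communication~\cite{BGT}. Quotas are inspired by Jackson and Sonnenschein~\cite{JS}, who apply them to an agent's reports across many decisions. Review periods go back to Radner~\cite{Radner}.

\section{Model}\label{sec:model}

\subsection{The General Set-up}

As in~\cite{GMS}, there are continua of honest and malicious agents, of measures $H$ and $M>0$, each agent holding one unit of stake. All malicious agents and a measure $P>0$ of honest agents register a pool. We take $P$ as given until Section~\ref{sec:entry} and write
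\[
h=\frac{P}{P+M},\qquad m=1-h,\qquad \rho=\frac mh=\frac MP .
\]

In each round, $k$ pools are \emph{active}. We also say that they occupy the $k$ \emph{seats}. An active pool holds a share $1/k$ of the validating stake and writes one block. Thus $k$ expresses a leverage constraint. A smaller average weight is obtained by activating a pool only occasionally.

A pool that has never been active is \emph{fresh}. Malicious agents can register anew at no cost and can imitate honest registrations. We therefore assume that each fresh pool drawn by the designer is honest with probability $h$, independently of the past. At any date only finitely many pools have been active, so these draws do not change the population.

Each block produces a public signal in a finite set $Y$. Honest owners write correct blocks, whose signals have a known distribution $\pi$ with full support. A malicious owner chooses an action $a$ from a finite set $\mathcal A$. The action has a signal distribution $q_a$, and it either corrupts the block ($d_a=1$) or does not ($d_a=0$). Honest behavior is one of the actions, and at least one action corrupts. Other actions may serve only to improve a record. Given the actions, signals are independent.

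\subsection{The Repeated Staking Game}

Each round $t=1,2,\dots$ has three stages.
\begin{itemize}
\item[] Stage 1: The designer activates $k$ distinct open pools, fresh or not.
\item[] Stage 2: The active pools write their blocks, and the signals are published.
\item[] Stage 3: Each honest owner independently leaves with probability $\eta\in(0,1)$, and her pool closes. Malicious owners may close any of their pools. Closures are public, and new registrations keep $P$ and $M$ constant.
\end{itemize}
A \emph{mechanism} is any rule, possibly randomized, that makes the choice in Stage~1 from the public history. One \emph{adversary} directs all malicious owners. It knows the mechanism, the types and the whole past. Since it is indifferent to money and $M$ is constant, fines play no role. We put $\eta'=-\ln(1-\eta)\ge\eta$.

\subsection{Objectives}

Consider the $kT$ blocks of the first $T$ rounds. Let $w_T$ be the expected fraction written by malicious pools, and $v_T$ the expected fraction that is corrupted. Define the distribution $\bar q_T$ by letting $w_T\bar q_T(y)$ be the expected fraction that is written by malicious pools and has signal $y$. For a distribution $q$ on $Y$, let $D(q)=\sum_y q(y)\ln(q(y)/\pi(y))$.

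\begin{definition}[Corruption Rate]
The corruption rate of a mechanism is $v=\limsup_{T\to\infty}\sup v_T$, where the supremum is over the strategies of the adversary. Its infimum over all mechanisms is denoted by $v^*$.
\end{definition}

Thus $1-v$ is the long-run probability that a block is correct, the main security measure in~\cite{GMS}. Without pools, every block is written by a uniformly drawn owner, who is almost surely fresh, and the corruption rate is $m$.

The second measure in~\cite{GMS} requires the malicious share of the validating stake to stay below the tolerance of the consensus protocol. We therefore also track the fraction $W_t$ of seats held by malicious pools in round $t$, and we refer to upper bounds on $W_t$ as \emph{safety}.

\section{Limits of Reputation}\label{sec:lower}

In a \emph{stationary attack}, malicious pools draw all their actions independently from one fixed distribution, and never close once they have been active.

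\begin{theorem}\label{thm:lower}
For every mechanism, every stationary attack with signal distribution $q$, and every $T$,
\[
w_T\,\bigl(D(q)+\eta'\bigr)\ \ge\ \rho\,\eta\,(1-w_T).
\]
\end{theorem}

\begin{proof}
Give each pool the index $L=1$ when it is first activated. Multiply $L$ by $q(y)/\pi(y)$ whenever the pool produces signal $y$, and by $1/(1-\eta)$ after each round in which it stays open. The designer's choices depend only on the public history and on independent randomization. By Bayes' rule, the odds that an open pool is malicious, given the public history and these choices, are therefore $\rho L$.

Let $u(L)=L\ln L-L+1$ and $\bar u(L)=u(\min\{L,1\})$. The function $\bar u$ is non-increasing and $0\le\bar u\le u$. Let $\Phi$ be the sum of $\bar u(L)$ over all open honest pools that have been activated. Initially $\Phi=0$, and activating a fresh pool does not change $\Phi$. The term of an inactive pool cannot increase during a round.

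Consider an active honest pool. If $L\le1$, its expected term after the round is at most
\[
(1-\eta)\sum_y\pi(y)\,u\!\left(\frac{L\,q(y)}{(1-\eta)\pi(y)}\right)=u(L)+L\bigl(D(q)+\eta'\bigr)-\eta .
\]
If $L>1$, its term is zero, and by monotonicity its expected new term is at most the bound for $L=1$, namely $D(q)+\eta'-\eta$. In both cases the expected increase is at most $L(D(q)+\eta')-\eta$.

Given the designer's information, $L\cdot\Pr[\text{honest}]=\Pr[\text{malicious}]/\rho$. Summing over active pools and rounds, we obtain after $T$ rounds
\[
0\le\E\Phi\le kT\left[\frac{w_T}{\rho}\bigl(D(q)+\eta'\bigr)-\eta(1-w_T)\right].\qedhere
\]
\end{proof}

Turnover forces the designer to try fresh pools, and the adversary can generate a certain amount of evidence before its share of them is removed. With $q=\pi$, the theorem gives $w_T\ge m-O(\eta)$. Hence safety at level $m$ is essentially the best one can ask for.

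\section{Optimal Reputation Design}\label{sec:quota}

\subsection{The Quota Rule}

We define the rule in a slightly more general setting, because we will use it on two time scales. In each \emph{step}, every seated pool emits a symbol from $S\cup\{\bot\}$, where $S$ is finite. A pool that emits $\bot$ vacates its seat. The symbols of honest pools are independent draws from a distribution $p$ with full support, and we write $\sigma=p(\bot)$. The symbols of malicious pools are arbitrary.

The \emph{record} of a pool is the word formed by its symbols. For a word $s$ over $S$, let $|s|$ be its length and $p(s)=\prod_jp(s_j)$. The pools first seated in the same step form a \emph{cohort}.

\begin{definition}[Quota Rule]
Fix an integer term limit $B\ge1$. After each step, consider each cohort, with initial size $N$, and let $n(s)$ be the number of its seated members with record $s$. If
\begin{equation}\label{eq:test}
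n(s)\le N\,p(s)\quad\text{and}\quad |s|<B,
\end{equation}
these members keep their seats. Otherwise all of them are dismissed. Vacant seats are filled with fresh pools.
\end{definition}

In a large cohort, honest members fill a fraction close to $h$ of each quota $Np(s)$. The quota is thus exceeded when malicious pools make up more than a fraction $m$ of those with record $s$. This is when fresh pools are a better choice, and the designer detects it without knowing $m$.

Let $J$ be the number of words over $S$ of length at most $B$. The following lemma is the main step of the paper.

\begin{lemma}\label{lem:quota}
Under the quota rule, the following hold for every adversary.
\begin{enumerate}
\item[(a)] For every step and every $\eps>0$, the probability that more than $(m+\eps)k$ seats are malicious is at most $2J\exp(-2\eps^2k/J^2)$.
\item[(b)] Let $\beta\ge0$, and let $z:S\to(0,e^\beta]$ satisfy $\sum_{y\in S}p(y)z(y)\le1$. Set $z(\bot)=e^\beta$. Over the first $T$ steps, let $Z$ be the sum of $\ln z(y)$ over all symbols $y$ emitted by malicious pools, and let $N_H$ be the number of symbols emitted by honest pools. Then
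\[
\frac{\E Z}{kT}\le(1+\beta)\left[\rho\sigma\,\frac{\E N_H}{kT}+\frac{J}{h\sqrt k}+(1-\sigma)^B+\frac BT\right].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Sampling errors.} For each step $t$, draw in advance a list of $k$ independent candidates, each with a type and, if honest, a sequence of symbols. Cohort $t$ consists of an initial segment of this list. Let $\xi_t(s)$ be the maximum, over $N\le k$, of the absolute difference between $hNp(s)$ and the number of honest candidates among the first $N$ whose sequence begins with $s$. Doob's $L^2$ inequality and the maximal form of Hoeffding's inequality~\cite{Hoeffding} give
\begin{equation}\label{eq:xi}
\E\,\xi_t(s)\le\sqrt k,\qquad \Pr[\xi_t(s)>r]\le2e^{-2r^2/k}.
\end{equation}

Fix a cohort $t$ of size $N\ge1$. Call a word \emph{reached} if all its proper prefixes pass the test~\eqref{eq:test}. This includes words held by no pool, and the empty word passes. For a reached word, write $n(s)=n_H(s)+g(s)$, where $n_H$ counts honest pools and $g$ counts malicious pools. Put $f(s)=mNp(s)$. No holder of a proper prefix of $s$ was dismissed, so $|n_H(s)-hNp(s)|\le\xi_t(s)$. It follows that
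\begin{align}
g(s)-f(s)&\le\xi_t(s) &&\text{if } n(s)\le Np(s),\label{eq:pass}\\
f(s)-g(s)&\le\xi_t(s) &&\text{if } n(s)>Np(s),\label{eq:fail}\\
f(s)&\le\rho\,\bigl(n_H(s)+\xi_t(s)\bigr) &&\text{in both cases.}\label{eq:fh}
\end{align}

\emph{Part (a).} If a reached word $s$ passes, then
\[
g(s)\le n(s)-hNp(s)+\xi_t(s)\le m\,n(s)+\xi_t(s).
\]
In a given step, different cohorts have records of different lengths. The number of malicious seats is therefore at most $mk$ plus a fixed sum of at most $J$ variables $\xi$. Apply~\eqref{eq:xi} with $r=\eps k/J$ to each of them.

\emph{Part (b): a potential.} For $f>0$ and $g\ge0$, define
\[
\Psi(f,g)=\begin{cases}g\ln(g/f)+(1+\beta)(f-g)&\text{if } g\le f,\\ 0&\text{if } g>f.\end{cases}
\]
Since $g\ln(g/f)\ge g-f$, we have
\begin{equation}\label{eq:psib}
0\le\Psi(f,g)\le(1+\beta)(f-g)_+ .
\end{equation}
Moreover, for every $x\in(0,e^\beta]$,
\begin{equation}\label{eq:tangent}
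\Psi(f,g)\ \ge\ g(\ln x-\beta)+f(1+\beta-x).
\end{equation}
Indeed, for $g\le f$ the two sides differ by $g\ln\frac{g}{fx}-g+fx\ge0$. For $g>f$, the right-hand side is at most its value at $g=f$, which is at most $\Psi(f,f)=0$.

\emph{One step.} Write $\Psi(s)=\Psi(f(s),g(s))$. Let $s$ be reached and passing. In their next step, the malicious pools with record $s$ contribute
\[
Z(s)=\sum_{y\in S}g(sy)\ln z(y)+\beta\Bigl(g(s)-\sum_{y\in S}g(sy)\Bigr)
\]
to $Z$. We claim that
\begin{equation}\label{eq:step}
Z(s)\le\sum_{y\in S}\Psi(sy)-\Psi(s)+(1+\beta)\sigma f(s)+\beta\bigl(g(s)-f(s)\bigr)_+ .
\end{equation}
Abbreviate $f=f(s)$ and $g=g(s)$, and note that $f(sy)=fp(y)$. If $g=0$, both sides vanish. Otherwise let $L=\min\{1,g/f\}$ and apply~\eqref{eq:tangent} to each word $sy$ with $x=Lz(y)$. Using $\ln L\le0$, $\sum_yg(sy)\le g$ and $\sum_yp(y)z(y)\le1$, we get
\[
\sum_{y\in S}\Psi(sy)\ge Z(s)+\bigl[g\ln L-\beta g+(1+\beta)f-fL\bigr]-(1+\beta)\sigma f .
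\]
The bracket equals $\Psi(s)$ if $g\le f$, and $-\beta(g-f)$ if $g>f$. This proves~\eqref{eq:step}.

\emph{Summation.} Let $\mathcal T$ be the set of reached passing words of length at most $T-t$. Call $sy$ a \emph{leaf} if $s\in\mathcal T$, $y\in S$ and $sy\notin\mathcal T$. When we sum~\eqref{eq:step} over $\mathcal T$, the potentials cancel except at the empty word and at the leaves. The term of the empty word is non-positive. By~\eqref{eq:psib}, the leaves contribute as follows.
\begin{itemize}
\item A leaf $s$ that exceeds its quota contributes at most $(1+\beta)\xi_t(s)$, by~\eqref{eq:fail}.
\item The leaves of length $B$ together contribute at most $(1+\beta)k(1-\sigma)^B$.
\item All other leaves have length $T-t+1<B$. They occur in at most $B$ cohorts and contribute at most $(1+\beta)k$ in each.
\end{itemize}
By~\eqref{eq:pass} and~\eqref{eq:fh}, and since $1+\rho=1/h$, the last two terms of~\eqref{eq:step} add up to at most $(1+\beta)(\rho\sigma\,n_H(s)+\xi_t(s)/h)$. Summing over the cohorts $t\le T$ yields
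\[
Z\le(1+\beta)\Bigl[\rho\sigma N_H+\frac1h\sum_{t\le T}\sum_{|s|\le B}\xi_t(s)+kT(1-\sigma)^B+kB\Bigr].
\]
Taking expectations and using~\eqref{eq:xi} completes the proof.
\end{proof}

\subsection{One Rule for All Attacks}

Now let a step be a round and $S=Y$. The symbol of a pool is its signal if it stays open, and $\bot$ if it closes. Thus $p(y)=(1-\eta)\pi(y)$ and $\sigma=\eta$. Apart from $k$ and $B$, the rule depends only on $\pi$ and $\eta$.

\begin{theorem}\label{thm:quota}
Under the quota rule, for every $h$, every action set, every adversary and every $T$,
\[
w_T\bigl(D(\bar q_T)+\eta'\bigr)\le(1+\beta_T)\left[\rho\,\eta\,(1-w_T)+\frac{J}{h\sqrt k}+(1-\eta)^B+\frac BT\right],
\]
where $\beta_T=\eta'+\max_y\ln(\bar q_T(y)/\pi(y))$. Moreover, for all $t$ and $\eps>0$,
\[
\Pr[W_t>m+\eps]\le2J\exp(-2\eps^2k/J^2).
\]
\end{theorem}

\begin{proof}
The second claim is Lemma~\ref{lem:quota}(a). For the first, fix the adversary, so that $\bar q_T$ is a fixed distribution. Apply Lemma~\ref{lem:quota}(b) with $z(y)=\bar q_T(y)/p(y)$ and $\beta=\beta_T$. A malicious block with signal $y$ contributes at least $\ln z(y)$ to $Z$, whether or not the pool then closes. Hence $\E Z\ge kTw_T(D(\bar q_T)+\eta')$, while $\E N_H=kT(1-w_T)$. If $\bar q_T$ has zeros, define $z$ from a mixture of $\bar q_T$ and $\pi$ and let the weight of $\pi$ tend to zero.
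\end{proof}

The three error terms can be made arbitrarily small by choosing first $B$, then $k$, then $T$ large. What remains is the reverse of Theorem~\ref{thm:lower}, up to the factor $1+\beta_T$. Up to this factor, the adversary gains nothing from timing, coordination or changes of identity, and the designer loses nothing by not knowing the attack. The reason is that the function $z$ appears only in the analysis. The quota rule satisfies the bound for all such functions simultaneously.

\section{Maximal Blockchain Security}\label{sec:security}

In this section we determine $v^*$ for an arbitrary number of pools.

\subsection{Visibility of Corruption}

Let $\|\cdot\|$ be the norm of $L^2(\pi)$, and define
\[
\chi=\min\Bigl\{\bigl\|\textstyle\sum_ax_a(q_a/\pi-1)\bigr\|:\ x\ge0,\ \sum_ax_ad_a=1\Bigr\}.
\]
The minimum exists because the linear image of a polyhedron is closed. If there is only one action $a$ besides honest behavior, then $\chi^2$ is the chi-squared divergence of $q_a$ from $\pi$. When $\chi>0$, we fix a minimizer $x^*$ and put $\psi=\chi^{-1}\sum_ax_a^*(q_a/\pi-1)$. Then $\E_\pi\psi=0$ and $\E_\pi\psi^2=1$, so $|\psi|\le(\min_y\pi(y))^{-1/2}$.

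\begin{lemma}\label{lem:vis}
Let $\chi>0$.
\begin{enumerate}
\item[(a)] For every mechanism and adversary, $\chi v_T\le w_T\,\E_{\bar q_T}\psi$.
\item[(b)] For all sufficiently small $\gamma>0$, some mixed action has signal distribution $\pi(1+\gamma\psi)$ and corrupts with probability $\gamma/\chi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vector $\chi\psi$ is the point of a convex set nearest to the origin. Hence every feasible $x$ satisfies $\sum_ax_a\E_{q_a}\psi\ge\chi$, with equality at $x^*$. If $d_a=1$, the unit vector of $a$ is feasible. If $d_a=0$, its sum with $x^*$ is feasible. In both cases $\E_{q_a}\psi\ge\chi d_a$, and averaging over malicious blocks gives~(a). For~(b), play each $a$ with probability $\gamma x_a^*/\chi$ and behave honestly with the remaining probability.
\end{proof}

\subsection{The Credit Rule}

With few pools, head counts are unreliable. A designer who knows the action set can instead fix one score $\varphi:Y\to\mathbb R$ with $\E_\pi e^{\varphi}=1$. Let $\beta=\max_y\varphi(y)+\eta'>0$.

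\begin{definition}[Credit Rule]
A newly seated pool has index $L=1$. After it produces signal $y$, compute $L'=Le^{\varphi(y)+\eta'}$. If the pool is still open, dismiss it with probability $(L'-1)_+/(e^\beta-1)$, and otherwise keep it with index $\min\{L',1\}$. Vacant seats are filled with fresh pools.
\end{definition}

\begin{lemma}\label{lem:credit}
Under the credit rule, for every $k$, every $T$ and every adversary,
\[
w_T\bigl(\E_{\bar q_T}\varphi+\eta'\bigr)\le e^\beta\rho\,\bigl(\eta(1-w_T)+1/T\bigr).
\]
\end{lemma}

\begin{proof}
Let $K$ be the expected number of fresh pools seated in the first $T$ rounds. In expectation, $mK$ of them are malicious and $hK$ are honest.

For a malicious pool, the sum of $\varphi(y)+\eta'$ over its blocks equals $\sum(\ln L')_+$ plus the last value of $\ln\min\{L',1\}$. It is thus at most $\sum(L'-1)_+$, which is $e^\beta-1$ times the sum of the pool's dismissal probabilities. Imagine that the dismissal lottery is held even if the pool has just closed. Each pool loses this lottery at most once, so
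\[
kTw_T\bigl(\E_{\bar q_T}\varphi+\eta'\bigr)\le(e^\beta-1)\,mK .
\]

For an honest pool, consider the process that equals $L$ while the pool is seated, $0$ once it has closed while seated, and $e^\beta$ once it has been dismissed. The lottery preserves the mean $L'$, and $(1-\eta)\E_\pi L'=L$. So this process is a martingale starting at $1$, and the pool is dismissed with probability at most $e^{-\beta}$. An honest pool that is not dismissed either closes while seated or still has its seat after round $T$. Therefore
\[
(1-e^{-\beta})\,hK\le\eta\,kT(1-w_T)+k .
\]
The two displayed inequalities give the claim.
\end{proof}

\subsection{The Optimal Corruption Rate}

\begin{theorem}\label{thm:sqrt}
Fix $h$, $\pi$ and the action set. If $\chi>0$, then as $\eta\to0$, uniformly in $k\ge1$,
\[
v^*=\frac m\chi\sqrt{\frac{\eta}{2h}}+O(\eta),
\]
and a credit rule attains this value up to $O(\eta)$. If $\chi=0$, then $v^*$ stays bounded away from zero as $\eta\to0$.
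\end{theorem}

\begin{proof}
Let $\chi>0$, and put
\begin{equation}\label{eq:score}
\gamma=\sqrt{2\eta/h},\qquad \Lambda=\ln\E_\pi e^{\gamma\psi}=\eta/h+O(\eta^{3/2}),\qquad \varphi=\gamma\psi-\Lambda .
\end{equation}
Since $\eta/h-\eta=\rho\eta$, Lemma~\ref{lem:vis}(a) shows that under any mechanism
\begin{equation}\label{eq:key}
\gamma\chi v_T\le w_T\bigl(\E_{\bar q_T}\varphi+\eta\bigr)+\rho\eta\,w_T+O(\eta^{3/2}),
\end{equation}
with a constant that depends only on $\pi$ and $h$. For the credit rule with score $\varphi$ we have $\beta=O(\sqrt\eta)$. Lemma~\ref{lem:credit} then gives $\gamma\chi v_T\le\rho\eta+O(\eta^{3/2})+O(1/T)$. As $\rho\eta/\gamma=m\sqrt{\eta/(2h)}$, this is the upper bound.

For the lower bound, use the stationary attack from Lemma~\ref{lem:vis}(b) with the same $\gamma$. Its signal distribution satisfies $D(q)=\gamma^2/2+O(\gamma^3)=\eta/h+O(\eta^{3/2})$. By Theorem~\ref{thm:lower},
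\[
w_T\ge\frac{\rho\eta}{D(q)+\eta'+\rho\eta}=\frac m2+O(\sqrt\eta).
\]
Hence $v_T=w_T\gamma/\chi\ge(m/\chi)\sqrt{\eta/(2h)}-O(\eta)$.

If $\chi=0$, normalizing a minimizer gives a mixed action that has signal distribution $\pi$ and corrupts with positive probability. Under this attack, $w_T\ge m-O(\eta)$.
\end{proof}

To first order, the adversary does best by corrupting so rarely that it keeps half of its proportional share of the blocks.

The theorem also prices the leverage constraint. If an honest owner leaves with probability $\delta$ per block of the chain, then $\eta=1-(1-\delta)^k\approx k\delta$. For small $k\delta$, halving the permitted size of a pool multiplies the optimal corruption rate by about $\sqrt2$.

\subsection{Numerical Illustration}

Take the example from~\cite{GMS} with $H=1$, $M=0.4$ and $P\approx0.82$. In the static game, $32.8\%$ of the blocks are corrupted. Suppose that a detector flags $10\%$ of the honest blocks and $50\%$ of the corrupted ones, and that there are no other actions. Then $\chi=4/3$, and the leading term of $v^*$ is $0.212\sqrt\eta$. For $\eta=10^{-4}$, evaluating Theorem~\ref{thm:lower} and Lemma~\ref{lem:credit} at the parameters~\eqref{eq:score}, without expansions, gives
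\[
0.213\%\le v^*\le0.224\% .
\]

\section{Security Together with Safety}\label{sec:safe}

\subsection{Quotas on Epochs}

The credit rule comes with no safety guarantee. The quota rule has one, but the number of pools required in Theorem~\ref{thm:quota} grows as $\eta$ falls. We remove this dependence by applying quotas to summaries of long periods.

\begin{theorem}\label{thm:safe}
Fix $h$, $\pi$ and $\eps>0$. There are $k_0$, $\eta_0>0$ and $\kappa>0$ such that, for all $k\ge k_0$ and $\eta\le\eta_0$, one mechanism has both of the following properties for every action set.
\begin{enumerate}
\item[(a)] For every adversary and every round $t$, $\Pr[W_t>m+\eps]\le e^{-\kappa k}$.
\item[(b)] If $\chi>0$, the corruption rate is at most $(1+\eps)\dfrac m\chi\sqrt{\dfrac\eta{2h}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Constants in $O(\cdot)$ depend only on $\pi$ and $h$. Choose a small $\Delta>0$ and set $\eta_0=\Delta^2$. Divide time into \emph{epochs} of $\ell=\lceil\Delta/\eta\rceil$ rounds, so that $\Delta\le\eta\ell\le\Delta+\Delta^2$.

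\emph{The mechanism.} Call the pools seated at the start of an epoch \emph{incumbents}. If a pool has written $r$ blocks in the current epoch, let $X(y)$ be the number of them with signal $y$, minus $r\pi(y)$. A pool is \emph{removed} as soon as it closes or $\max_y|X(y)|>\Delta^{-1/4}\sqrt\ell$. For the rest of the epoch, its seat goes to fresh \emph{substitutes}, which face the same removal rule. All substitutes are dismissed when the epoch ends.

Partition $\mathbb R^Y$ into cubes of side $\Delta\sqrt\ell$. The symbol of an incumbent is $\bot$ if it is removed. Otherwise it is the cube that contains its final vector $X$. Let $S$ be the set of cubes that can occur, and let $p$ be the distribution of an honest incumbent's symbol. Since $\pi$ has full support, so does $p$. The incumbents of the next epoch are determined by the quota rule, with epochs as steps.

By Hoeffding's maximal inequality,
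\[
1-(1-\eta)^\ell\le\sigma\le\eta\ell+2|Y|\exp(-2\Delta^{-1/2}),
\]
so $\sigma=\Delta+O(\Delta^2)$. Choose $B$ with $(1-\Delta/2)^B\le\Delta^2$. As $|S|\le(2\Delta^{-5/4}+2)^{|Y|}$, the number $J$ is bounded independently of $\eta$. We can thus choose $k_0$, independently of $\eta$, with $J/(h\sqrt{k_0})\le\Delta^2$.

\emph{Part (a).} Take $\Delta$ so small that $\sigma\le\min\{\eps/4,1/2\}$. By Lemma~\ref{lem:quota}(a), a given epoch starts with at least $(h-\eps/2)k$ honest incumbents, except with probability $2J\exp(-\eps^2k/(2J^2))$. They are removed independently, each with probability $\sigma$. So more than $\eps k/2$ of them are removed with probability at most $\exp(-\eps^2k/8)$. This gives~(a) for a suitable $\kappa$, after enlarging $k_0$.

\emph{Part (b).} Take $\gamma$, $\Lambda$ and $\varphi$ from~\eqref{eq:score}. They are used only in the analysis. Define the \emph{gain} of a pool in an epoch as the sum of $\varphi(y)+\eta$ over its $r$ blocks. It equals
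\[
G=\gamma\sum_y\psi(y)X(y)+r(\eta-\Lambda).
\]
We have $\gamma\sqrt\ell=O(\sqrt\Delta)$ and always $|X(y)|\le\Delta^{-1/4}\sqrt\ell+1$. Hence $|G|\le\bar G$ for some $\bar G=O(\Delta^{1/4})$. The gains of two incumbents with the same symbol in $S$ differ by $O(\Delta^{3/2})$.

For each cube in $S$, let $\ln z$ be the smallest gain compatible with it. For an honest incumbent,
\[
\sum_{y\in S}p(y)z(y)\le\E\bigl[e^G\,\mathbf 1\{\text{not removed}\}\bigr]\le\bigl((1-\eta)e^\eta\,\E_\pi e^\varphi\bigr)^\ell\le1 .
\]
So Lemma~\ref{lem:quota}(b) applies with $\beta=(1+2/h)\bar G=O(\Delta^{1/4})$.

Given the past, each substitute is honest and lasts until the end of the epoch with probability at least $h(1-\sigma)\ge h/2$. After an incumbent is removed, its seat therefore uses at most $2/h$ substitutes in expectation. The expected total gain of the malicious pools in that seat and epoch is then at most $\beta$. If the incumbent was malicious, this amount is included in $Z$, because $\ln z(\bot)=\beta$. Removals of honest incumbents add at most $\sigma\beta=O(\Delta^{5/4})$ per seat and epoch.

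Let $T=\ell T'$ with $T'\ge B/\Delta^2$. The expected total gain of all malicious pools is $kTw_T(\E_{\bar q_T}\varphi+\eta)$. By the preceding estimates and Lemma~\ref{lem:quota}(b) for $T'$ steps,
\[
\ell\,w_T\bigl(\E_{\bar q_T}\varphi+\eta\bigr)\le\frac{\E Z}{kT'}+O(\Delta^{5/4})\le\rho\Delta\,\frac{\E N_H}{kT'}+O(\Delta^{5/4}).
\]
An honest incumbent that is not removed writes $\ell$ blocks, so $(1-\sigma)\E N_H\le kT'(1-w_T)$. Using $1/\ell\le\eta/\Delta$, we conclude that
\[
w_T\bigl(\E_{\bar q_T}\varphi+\eta\bigr)\le\rho\eta(1-w_T)+O(\Delta^{1/4}\eta).
\]
Since $\sqrt\eta\le\Delta$, inequality~\eqref{eq:key} now gives $\gamma\chi v_T\le\rho\eta\,(1+O(\Delta^{1/4}))$. An incomplete last epoch does not affect the limit in $T$. Taking $\Delta$ small proves~(b).
\end{proof}

If $m$ lies strictly below the tolerance of the consensus protocol, the designer can thus preserve this property and still reduce corruption to nearly its minimum.

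The proof gives a threshold $k_0$ that is exponential in a power of $1/\eps$. So many pools are needed only for the sharp constant. Take $B=1$ in the same mechanism, so that all incumbents are fresh. Each seat is then honest throughout an epoch with probability at least $h(1-\sigma)$, independently across seats, which gives $\Pr[W_t>m+\eps]\le e^{-\eps^2k}$ for every $k$. A seat uses at most $1+2/h$ pools per epoch in expectation, and each contributes $O(\Delta^{-1/4}\sqrt\ell)$ to the sum of $\psi$. By Lemma~\ref{lem:vis}(a), $\chi v=O(\Delta^{-3/4}\sqrt\eta)$, which is still of the optimal order in $\eta$.

\subsection{Why Pools Must Be Compared}

An \emph{individual rule} keeps each pool until it closes or until a stopping time $\tau\ge1$ of its own signals, and then seats a fresh pool. The stopping rule is the same for all pools and may be independently randomized. Rules based on a pool's own score, probation periods and term limits are of this kind.

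\begin{proposition}\label{prop:individual}
Fix $h$, $\pi$, an action set with $\chi>0$, and $0<\eps\le mh/4$. For all sufficiently small $\eta$, every individual rule that guarantees $\limsup_Tw_T\le m+\eps$ against all adversaries has corruption rate at least
\[
\frac{m}{17\chi}\sqrt{\frac{mh\,\eta}{\eps}} .
\]
\end{proposition}

\begin{proof}
An honest pool writes $U(\eta)=\sum_{j\ge0}(1-\eta)^j\Pr_\pi[\tau>j]$ blocks in expectation. Under a stationary attack $q$, the renewal-reward theorem shows that $w=\lim_Tw_T$ satisfies $w/(1-w)=\rho\,\E_q\tau/U(\eta)$, with $w=1$ if $\E_q\tau=\infty$. Put $C=mh/(4\eps)\ge1$. For $q=\pi$, the hypothesis gives
\[
\frac{U(0)}{U(\eta)}\le\frac{(m+\eps)h}{(h-\eps)m}\le1+\frac1{2C}.
\]
Define $\tilde\eta$ by $1-\tilde\eta=(1-\eta)^C$. As $1-x^C\le C(1-x)$ on $[0,1]$, we have $U(0)-U(\tilde\eta)\le C(U(0)-U(\eta))\le U(\eta)/2$. Hence $U(\tilde\eta)\ge U(\eta)/2$. For small $\eta$, we also have $\tilde\eta\ge C\eta/2$ and $-\ln(1-\tilde\eta)\le2\tilde\eta$.

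Take the attack from Lemma~\ref{lem:vis}(b) with $\gamma=\sqrt{\tilde\eta}$. It satisfies $D(q)\le\|q/\pi-1\|^2=\tilde\eta$. Theorem~\ref{thm:lower}, applied to the same stopping rule in the game with exit probability $\tilde\eta$, yields $\E_q\tau\ge U(\tilde\eta)/3\ge U(\eta)/6$. In the original game, this attack therefore obtains $w\ge m/6$. Thus $v\ge(m/6)\sqrt{C\eta/2}\,/\chi$, which implies the claim.
\end{proof}

As $\eps$ falls, the ratio of this bound to the optimal rate grows without limit. An individual rule can be safe only by dismissing pools long before honest owners would retire, and so it gives up most of the information in their records.

\section{Entry and Return Competition}\label{sec:entry}

It remains to connect our mechanisms to the choices of owners and delegators. As in~\cite{GMS}, honest agents have private costs with a continuous distribution function $F$, delegation is free, and honest agents delegate when indifferent. An owner bears her cost in every round in which her pool is registered. All stake holders may delegate, including owners of inactive pools.

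The designer divides the reward $R$ of each round equally among registered owners. Each active pool may accept stake up to $H/k$, and inactive pools may accept none. Owners are free to offer delegators any non-negative return at their own expense, on or off the chain.

\begin{proposition}
Under these rules, every active pool holds stake $H/k$, whatever returns are offered. For every mechanism and adversary, it is an equilibrium for honest agents to offer no return and to register exactly when their cost is at most the unique solution $c^*$ of $c=R/(F(c)H+M)$.
\end{proposition}

\begin{proof}
If some active pool were below its cap, less than $H$ would be delegated in total. Some honest agents would then be idle although they could delegate, contrary to the tie-breaking rule. So all caps are filled, and a positive offer brings an honest owner no benefit. Registration adds $R/(P+M)-c$ to an agent's payoff in a round and does not affect her other opportunities. This gives the threshold equation with $P=F(c^*)H$. Its left-hand side increases from zero without bound, and its right-hand side is positive, continuous and non-increasing. Hence it has exactly one solution.
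\end{proof}

This is the participation level of the security-maximizing equilibrium in~\cite{GMS}. The improvement in Theorems~\ref{thm:sqrt} and~\ref{thm:safe} therefore needs no additional rewards. Nor does it need a minimum commission, which a protocol cannot enforce against side payments.

\section{Conclusion}\label{sec:concl}

When honest behavior has a known statistical signature and corruption departs from it, staking pools with history-dependent caps reduce the fraction of corrupted blocks from a constant to the order of $\sqrt\eta$. We have found the optimal constant, and shown that with enough pools it can be approached while keeping the malicious share near its static level. The rule that achieves this needs no description of the attack.

Several limits should be kept in mind. Honest owners share one signal distribution and one exit rate, replacing an active pool is free, and honest owners cannot be bribed. Attacks that leave no statistical trace are not prevented. It remains open how many pools are really needed to combine the sharp constant with safety, and what the optimal rule is when honest owners differ in ways the designer does not know.

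\begin{thebibliography}{99}
\bibitem{AS} A. Anderson and L. Smith. Dynamic deception. \emph{American Economic Review}, 2013.
\bibitem{BS} J. Banks and R. Sundaram. Denumerable-armed bandits. \emph{Econometrica}, 1992.
\bibitem{BGT} B. Bash, D. Goeckel and D. Towsley. Limits of reliable communication with low probability of detection on AWGN channels. \emph{IEEE Journal on Selected Areas in Communications}, 2013.
\bibitem{BKKS} L. Br\"unjes, A. Kiayias, E. Koutsoupias and A.-P. Stouka. Reward sharing schemes for stake pools. \emph{IEEE EuroS\&P}, 2020.
\bibitem{Mortal} D. Chakrabarti, R. Kumar, F. Radlinski and E. Upfal. Mortal multi-armed bandits. \emph{NIPS}, 2008.
\bibitem{Chen} Y. Chen, Z. Wan, D. Xie and X. Yang. Inside job: Stake concentration and validator-associated extraction on Solana. arXiv:2612.43375; to appear at \emph{NDSS}, 2027.
\bibitem{EGMSW} M. Ekmekci, L. Gorno, L. Maestri, J. Sun and D. Wei. Learning from manipulable signals. \emph{American Economic Review}, 2022; arXiv:2007.08762.
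\bibitem{EGW} M. Ekmekci, O. Gossner and A. Wilson. Impermanent types and permanent reputations. \emph{Journal of Economic Theory}, 2012.
\bibitem{ER} F. Espinosa and D. Ray. Noisy agents. NBER Working Paper 24627, 2018.
\bibitem{FR} E. Friedman and P. Resnick. The social cost of cheap pseudonyms. \emph{Journal of Economics \& Management Strategy}, 2001.
\bibitem{GMS} H. Gersbach, A. Mamageishvili and M. Schneider. Staking pools on blockchains. arXiv preprint, 2022.
\bibitem{Gossner} O. Gossner. Simple bounds on the value of a reputation. \emph{Econometrica}, 2011.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 1963.
\bibitem{JS} M. Jackson and H. Sonnenschein. Overcoming incentive constraints by linking decisions. \emph{Econometrica}, 2007.
\bibitem{Lai} L. Lai, H. V. Poor, Y. Xin and G. Georgiadis. Quickest search over multiple sequences. \emph{IEEE Transactions on Information Theory}, 2011.
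\bibitem{LRP} S. Leonardos, D. Reijsbergen and G. Piliouras. Weighted voting on the blockchain: Improving consensus in proof of stake protocols. arXiv:1903.04213, 2019.
\bibitem{Liquid} Liquid reputation for a world of agents: Newcomer exploration, revocation, and the cost of re-entry. arXiv:2612.38047, 2026.
\bibitem{Page} E. S. Page. Continuous inspection schemes. \emph{Biometrika}, 1954.
\bibitem{Qazi} M. Qazi. A repeated-game framework for incentives in decentralized infrastructure protocols. arXiv:2608.12576, 2026.
\bibitem{Radner} R. Radner. Repeated principal-agent games with discounting. \emph{Econometrica}, 1985.
\bibitem{RS} P. Resnick and R. Sami. The influence limiter: Provably manipulation-resistant recommender systems. \emph{ACM RecSys}, 2007.
\bibitem{Shang} Z. Shang, Y. Yu and K. Chen. Repeated-game security for restaking-based verifiable inference. arXiv:2608.09055, 2026.
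\end{thebibliography}

\end{document}
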